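# Sharp Bounds on the Quadratic Cost of a Delay Margin in Linear Symbiotic Control: A Single-Crossover Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbiotic control suppresses disturbances with large gains, and a low-pass filter was recently introduced to recover part of the delay margin lost in this way. This paper determines how much any linear time-invariant controller can recover. Specifically, we prove that every stable scalar feedback loop with a strictly proper loop transfer function and delay margin $\tau$ has a delay-free integral squared error of at least $c_1\tau$ for a unit step and at least $c_2\tau^3$ for a unit ramp. The constants $c_1\approx0.0989$ and $c_2\approx0.0893$ are infima of explicit elementary functions. Both bounds are sharp for every $\tau$, and the limiting optimal loops are found in closed form. For a stabilizable linear system with measured state and a constant matched disturbance, we then show that the least quadratic cost is asymptotic to an explicit multiple of $c_2\tau^3$ as $\tau\to0$, where margins are taken one input at a time. Adding any fixed gain margin requirement, tested separately from the delay, changes neither constant.

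## I. Introduction

High-gain feedback reduces the effect of uncertainties, and it also reduces the input delay that a loop can withstand. For minimum-phase systems, the first effect has no limit, since the quadratic tracking cost can be made arbitrarily small [1]. Exact formulas for the least cost are known when it is limited by nonminimum-phase zeros or by a known delay (e.g., see [2], [3]). These formulas do not address a common design specification, in which performance is evaluated on a delay-free model and a delay *margin* is required in addition.

Symbiotic control meets exactly this specification. The framework was proposed in [4] and augments a nominal controller with a fixed-gain signal and an adaptive signal. Yildirim, Yucelen, and Hrynuk [5] add a low-pass filter to the fixed-gain law and numerically chart the quadratic cost and the delay margin over the filter parameters. They observe that designs of equal cost can have very different margins, and they leave the optimization of the parameters open. Behind this lies a more basic question: *what is the least cost compatible with a given delay margin, over filters of every order and structure?*

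The closest results fall into two groups. In the first, the controller is unrestricted and there is no quadratic cost. Here, [6] gives upper bounds on the achievable delay margin of unstable plants, while [7] and [8] give lower bounds by analytic interpolation. In the second, performance is considered within a chosen architecture. This includes proportional-integral-derivative (PID) control [9], [10], redesign at a fixed steady-state error [11], and filtered adaptive or internal-model control [12], [13]. To our knowledge, no sharp relation between quadratic cost and delay margin over all linear controllers has been given. The difficulty is that a delay margin confines the frequency response to a nonconvex, frequency-dependent slit plane [8] and permits any number of gain crossovers.

This paper provides such a relation. If $S$ is the sensitivity function of a stable scalar loop with a strictly proper loop transfer function and delay margin $\tau$, then Theorem 1 gives
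$$
\|S/s\|_{\mathcal H_2}^2\ge c_1\tau,\qquad \|S/s^2\|_{\mathcal H_2}^2\ge c_2\tau^3. \tag{1}
$$
Theorem 2 shows that finite-order loops come arbitrarily close to equality, even with an arbitrarily large separate gain margin. Theorem 3 carries this to the setting of [5]. It bounds the cost of every linear time-invariant law for every $\tau$, and it identifies the optimal tradeoff exactly in the high-gain limit $\tau\to0$. The main step is to merge all crossovers of a loop into one effective crossover. This step uses three classical tools: Bode's relation between real and imaginary parts [14], Foster's reactance functions [15], and Boole's method of measuring their level sets [16].

## II. Mathematical Preliminaries

We write $\|\cdot\|_2$ for the Euclidean norm, $(z)_+\triangleq\max\{z,0\}$, $\mathbf 1[\cdot]$ for an indicator, and $\|F\|_{\mathcal H_2}^2\triangleq\frac1{2\pi}\int_{\mathbb R}\|F(j\omega)\|_2^2\,d\omega$. The function $\operatorname{arccot}$ takes values in $(0,\pi)$.

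Following [5], consider
$$
\dot x(t)=Ax(t)+B\big(u(t)+d(t)\big),\qquad u=u_{\rm n}+u_{\rm f}+u_{\rm a}, \tag{2}
$$
where $(A,B)$ is stabilizable and $B\in\mathbb R^{n\times m}$ has full column rank. The nominal control is $u_{\rm n}=-K_1x+K_2r$, with $A_{\rm n}\triangleq A-BK_1$ Hurwitz. The error is $e\triangleq x-x_{\rm n}$, where $\dot x_{\rm n}=A_{\rm n}x_{\rm n}+BK_2r$ and $x_{\rm n}(0)=x(0)$.

The fixed-gain and adaptive laws of [5] are linear filters driven by $e$. We allow every law
$$
u_{\rm f}+u_{\rm a}=-\mathcal C(s)e \tag{3}
$$
with $\mathcal C$ proper, real rational, and internally stabilizing, and we call it *admissible*. With zero initial controller state,
$$
(sI-A)e(s)=B\,\mathbf S(s)d(s),\qquad \mathbf S\triangleq\big(I+(K_1+\mathcal C)(sI-A)^{-1}B\big)^{-1}. \tag{4}
$$
The cost $J_i\triangleq\int_0^\infty\|e(t)\|_2^2\,dt$ is evaluated without delay, for a unit constant disturbance in channel $i$.

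Multiplying the $i$th control input by a factor $\Theta(s)$ multiplies the characteristic function by $\mathbf S_{ii}+\Theta(1-\mathbf S_{ii})$. The margins of the loop broken at this input therefore depend only on the scalar function $\mathbf S_{ii}$.

**Definition 1.** A *sensitivity function* is a function $S$, not necessarily rational, that is analytic on the closed right half-plane, is real on the real axis, and tends to $1$ at infinity in that half-plane. Its loop transfer function is $L\triangleq1/S-1$. It *tolerates the delay* $\tau>0$ if $S+e^{-s\theta}(1-S)$ has no zero in the closed right half-plane for any $\theta\in[0,\tau]$. It *tolerates the gain* $\bar g\ge1$ if the same holds for $S+g(1-S)$ and every $g\in[1/\bar g,\bar g]$. The delay margin is the supremum of the tolerated delays.

For a sensitivity function, let
$$
p(\omega)\triangleq2\operatorname{Re}S(j\omega),\qquad q(\omega)\triangleq1-p(\omega),\qquad Y(\omega)\triangleq2\operatorname{Im}S(j\omega).
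$$
Since $q=|1-S|^2-|S|^2$, the zeros of $q$ are the gain crossovers. We use the following standard facts.

- **(F1)** By the argument principle, both tolerance properties need only be checked on the imaginary axis. By compactness, they persist under uniformly small perturbations of $S$.

- **(F2)** At a crossover $\omega>0$, we have $1-S=\bar S$. The smallest delay that puts a root at $j\omega$ is therefore $2\operatorname{arccot}(Y(\omega))/\omega$. Hence, $S$ tolerates $\tau$ if and only if every crossover satisfies
$$
\omega\tau<2\pi,\qquad Y(\omega)<\cot(\omega\tau/2). \tag{5}
$$

- **(F3)** If $S(0)=0$ and $Y>0$ on $(0,\infty)$, then $S$ tolerates every gain.

- **(F4)** At a crossover $\omega_0>0$, Bode's relation [14] reads
$$
Y(\omega_0)=\frac{2\omega_0}{\pi}\int_0^\infty\frac{q(\omega)}{\omega_0^2-\omega^2}\,d\omega. \tag{6}
$$

- **(F5)** If $S/s^k\in\mathcal H_2$, then its square integrates to zero along the imaginary axis. Since $|S|^2=2(\operatorname{Re}S)^2-\operatorname{Re}S^2$, this gives
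$$
2\pi\|S/s^k\|_{\mathcal H_2}^2=\int_0^\infty p(\omega)^2\omega^{-2k}\,d\omega. \tag{7}
$$

**Remark 1.** The scaling $S(s)\mapsto S(s/\ell)$, $\tau\mapsto\tau/\ell$, $\sigma\mapsto\ell\sigma$ with $\ell>0$ preserves tolerance. It also leaves $\sigma\tau$, $\|S/s^k\|_{\mathcal H_2}^2/\tau^{2k-1}$, and $\|S/(s(s+\sigma))\|_{\mathcal H_2}^2/\tau^3$ unchanged.

## III. A Single-Crossover Approach to the Cost of a Delay Margin

We work with the variable $v\triangleq1/\omega$. In expressions involving $v$, the functions $p$ and $q$ are evaluated at $\omega=1/v$. We also set
$$
\lambda_0\triangleq\tau^2/60.
$$
For a loop whose only crossover is at $\omega=1$, (5) and (6) bound $\int_0^\infty q\,(v^2-1)^{-1}dv$. The first lemma gives a substitute for $v^2-1$ that works for every loop.

**Lemma 1.** Let $S$ be a sensitivity function with $S(0)=0$ that tolerates the delay $\tau$. After a scaling as in Remark 1, we have $\tau<\pi$, and there is a real rational function $\phi(v)$ such that
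$$
\frac q\phi\ge0\ \text{ a.e.},\qquad \int_0^\infty\frac q\phi\,dv<\frac\pi2\cot\frac\tau2. \tag{8}
$$
In addition, let $\mathcal I(v,y)\triangleq\mathbf 1[\phi(v)<y]-\mathbf 1[v^2-1<y]$. There is a constant $\bar\lambda$ such that, for every $y>0$, $\mathcal I(\cdot,y)$ vanishes outside $[\tau/2\pi,\sqrt{\bar\lambda+y}\,]$ and
$$
\int_0^\infty\mathcal I(v,y)\,\frac{v\,dv}{v^2-\lambda_0}=0. \tag{9}
$$

*Proof.* Let $\lambda\triangleq v^2$ and $\kappa_l\triangleq(\tau/2\pi l)^2$ for $l\ge1$, and note that $\lambda_0<\kappa_1$. The function $q$ is real analytic, with $q(0)=1$ and $q(\infty)=-1$. Its sign changes therefore occur at finitely many values of $\lambda$, which by (5) can be listed as
$$
\kappa_1<\lambda_1<\zeta_1<\lambda_2<\dots<\zeta_{N-1}<\lambda_N .
$$
Define
$$
\Phi(\lambda)\triangleq\frac{\prod_{i=1}^N(\lambda-\lambda_i)}{\prod_{i=1}^{N-1}(\lambda-\zeta_i)},\qquad \phi(v)\triangleq\Phi(v^2).
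$$
Then $q/\phi\ge0$. By interlacing, $1/\Phi=\sum_i\rho_i/(\lambda-\lambda_i)$ with $\rho_i>0$ and $\sum_i\rho_i=1$.

In the variable $v$, (5) and (6) at the crossover $\lambda_i$ read
$$
\int_0^\infty\frac{q\,dv}{v^2-\lambda_i}<h(\lambda_i),\qquad
h(\lambda)\triangleq\frac{\pi}{2\sqrt\lambda}\cot\frac{\tau}{2\sqrt\lambda}=\frac\pi\tau\Big(1-\sum_{l\ge1}\frac{2\kappa_l}{\lambda-\kappa_l}\Big). \tag{10}
$$
On $\lambda>\kappa_1$, the function $h$ is concave in $\xi\triangleq1/(\lambda-\lambda_0)$. Indeed, for either sign of $\kappa_l-\lambda_0$,
$$
\frac{d^2}{d\xi^2}\,\frac1{\lambda-\kappa_l}=\frac{2(\kappa_l-\lambda_0)}{\big(1-(\kappa_l-\lambda_0)\xi\big)^3}\ge2(\kappa_l-\lambda_0),
$$
and $\sum_l\kappa_l(\kappa_l-\lambda_0)=\tau^4/1440-\lambda_0\tau^2/24=0$.

Define $\ell>0$ by $1/(\ell^2-\lambda_0)=\sum_i\rho_i/(\lambda_i-\lambda_0)$, so that $\ell^2\in[\lambda_1,\lambda_N]$. Scaling by $\ell$ divides $\lambda_0$ and all $\lambda_i$, $\zeta_i$ by $\ell^2$. We may therefore assume $\ell=1$; that is,
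$$
\Phi(\lambda_0)=\lambda_0-1. \tag{11}
$$
Averaging (10) with the weights $\rho_i$ and applying Jensen's inequality gives (8). Since $\kappa_1<1$, we have $\tau<2\pi$. Since the integral in (8) is positive, we then have $\tau<\pi$.

Finally, fix $y>0$. The equation $\Phi=y$ has a root $\lambda_i'$ in each interval $(\lambda_i,\zeta_i)$, where $\zeta_N\triangleq\infty$. Thus, $\Phi-y=\prod_i(\lambda-\lambda_i')/\prod_i(\lambda-\zeta_i)$, and
$$
\{\lambda>\kappa_1:\Phi(\lambda)<y\}=(\kappa_1,\lambda_1')\cup\bigcup_{i<N}(\zeta_i,\lambda_{i+1}').
$$
The integral of $d\lambda/(\lambda-\lambda_0)$ over this set is
$$
\ln\frac{\prod_i(\lambda_i'-\lambda_0)}{(\kappa_1-\lambda_0)\prod_i(\zeta_i-\lambda_0)}=\ln\frac{y-\Phi(\lambda_0)}{\kappa_1-\lambda_0}.
$$
By (11), this equals the integral over $(\kappa_1,1+y)$, which proves (9). The support statement holds with $\bar\lambda=\lambda_N$, because $\Phi<0$ for $\lambda\le\kappa_1$ and $\Phi(\lambda)\ge\lambda-\lambda_N$ for $\lambda>\lambda_N$. ∎

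Next, we turn Lemma 1 into a lower bound on the cost. Let $\mu>0$, $\nu\ge0$, and $\sigma>0$, and consider either pair of weights
$$
\text{(W1)}\quad w=1,\ \ w_0=0;\qquad\qquad \text{(W2)}\quad w=\frac{v^2}{1+\sigma^2v^2},\ \ w_0=\frac{\nu}{1+\sigma^2v^2}.
$$
Set $Q(v,y)\triangleq(w+w_0-\mu/y)_+/w$ for $y>0$ and $Q(v,y)\triangleq0$ for $y\le0$. In addition, set
$$
f(v,y)\triangleq w+2w_0-wQ^2,\qquad \chi(v,y)\triangleq\Big(v-\frac{\lambda_0}v\Big)Q,\qquad D\triangleq\int_0^\infty f(v,v^2-1)\,dv .
$$
For $y>0$, completing the square shows that
$$
f(v,y)=\min_{z\ge0}\Big[w(1-z)^2+2w_0(1-z)+\frac{2\mu z}y\Big], \tag{12}
$$
with minimizer $z=Q(v,y)$.

**Lemma 2.** Let $S$ be scaled as in Lemma 1. Suppose that
$$
\int_{y_0}^{v^2-1}\Big[\chi(v,y)-\chi\big(\sqrt{1+y},y\big)\Big]\frac{dy}{y^2}\ge0\quad\text{for all }v>\sqrt{\lambda_0},\ y_0\in\mathbb R, \tag{13}
$$
where the integral is oriented and the integrand is zero for $y\le0$. Then
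$$
\int_0^\infty(wp^2+2w_0p)\,dv\ge D-\pi\mu\cot\frac\tau2. \tag{14}
$$

*Proof.* For almost every $v$,
$$
wp^2+2w_0p+2\mu q/\phi\ge f(v,\phi(v)). \tag{15}
$$
Where $\phi>0$, this follows from (12) because $q\ge0$. Where $\phi<0$, it follows from $p\ge1$ and $q/\phi\ge0$.

Since $\partial_yf=-2\mu Q/y^2$, condition (13) with $y_0=\phi(v)$ gives
$$
f(v,\phi(v))-f(v,v^2-1)=2\mu\int_0^\infty Q(v,y)\,\mathcal I(v,y)\frac{dy}{y^2}
\ge2\mu\int_0^\infty\chi\big(\sqrt{1+y},y\big)\frac{v\,\mathcal I(v,y)}{v^2-\lambda_0}\,\frac{dy}{y^2}.
$$
For $v<\tau/2\pi$, all three expressions vanish.

The function $\chi(\sqrt{1+y},y)$ is zero for small $y$ and is $O(\sqrt y)$ for large $y$. By Lemma 1, $\int|\mathcal I|\,v\,dv/(v^2-\lambda_0)=O(\ln(2+y))$. Fubini's theorem therefore applies, and (9) shows that the last expression integrates to zero in $v$. Integrating (15) and using (8) yields (14). ∎

**Remark 2.** The right side of (14) is the Lagrange dual bound for loops with a single crossover at $\omega=1$. Lemma 2 thus says that additional crossovers cannot beat this bound. Condition (13) holds whenever $Q$ is nondecreasing in $v$, which covers (W1), and (W2) with $\nu=0$. The next lemma treats $\nu>0$.

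**Lemma 3.** Let $\tau<\pi$, $0.65\le a\le0.95$, $b\ge0$, and $0<\sigma\le0.03$. Consider (W2) with
$$
\nu=\frac b{a^2},\qquad \mu=\frac{(1+b)(1-a^2)}{a^4}. \tag{16}
$$
Then (13) holds in each of the following cases:

- (i) $b\le0.5$ and $a\tau\ge0.76$;
- (ii) $b\le1.3$, $a\le0.87$, and $a\tau\ge1.131$;
- (iii) $b\le1.6$, $a\le0.87$, and $a\tau\ge4/3$.

*Proof.* For $y>0$, we have $Q=(\gamma_1+\gamma_2/v^2)_+$ with $\gamma_1\triangleq1-\mu\sigma^2/y$ and $\gamma_2\triangleq\nu-\mu/y$. Let $V\triangleq\sqrt{1+y}$, $y_a\triangleq a^{-2}-1$, and $\rho\triangleq y/y_a$. Then
$$
a^2\gamma_2=b-\frac{1+b}\rho,\qquad aV=\sqrt{a^2+(1-a^2)\rho},
$$
and $\gamma_1\ge0.99$ when $\rho\ge1$.

First, let $v\ge1/a$. We show that
$$
(v-V)\big(\chi(v,y)-\chi(V,y)\big)\ge0\quad\text{for all }y>0, \tag{17}
$$
which implies (13) for such $v$. If $\gamma_2\le0$, then $\chi(\cdot,y)$ is nondecreasing on $(\sqrt{\lambda_0},\infty)$ and (17) follows. If $\gamma_2>0$, then $\rho>1$, and $\chi(\cdot,y)$ is the sum of $\gamma_1v+\gamma_2/v$ and an increasing function. It then suffices to have $\gamma_2\le\gamma_1vV$, which follows from
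$$
a^2\gamma_2\le0.99\,aV.
$$
This is clear in case (i). In cases (ii) and (iii), consider $\rho$ in $(1,4]$, $[4,8]$, and $[8,\infty)$. On these ranges, $a^2\gamma_2$ is respectively at most $0.95$, $1.275$, and $1.6$, while $aV$ is at least $1$, $1.31$, and $1.63$. This proves (17).

Second, let $\sqrt{\lambda_0}<v<1/a$. For $y\le y_a$, we have $\gamma_2\le-a^{-2}$, so that $\chi(\cdot,y)$ vanishes at $v$, $V$, and $1/a$. Since $v^2-1<y_a$, only $y_0>y_a$ needs attention. For $y>y_a$, (17) gives $\chi(V,y)\ge\chi(1/a,y)$. It is therefore enough to prove $G(v)\le G(1/a)$, where
$$
G(v)\triangleq2\mu\int_0^{y_0}\chi(v,y)\frac{dy}{y^2}=\frac{(v^2-\lambda_0)(\gamma_1v^2+\gamma_2)_+^2}{v^3(1+\sigma^2v^2)}
$$
and $\gamma_1,\gamma_2$ are evaluated at $y_0$.

We may assume $G(v)>0$. Put $\xi\triangleq av<1$ and $\delta\triangleq(a\tau)^2/60$. Since $\nu\sigma^2\le1$, we have $\gamma_2\le\nu\gamma_1$. Together with $2\sigma^2/a^2<0.005$, this gives
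$$
\frac{G(v)}{G(1/a)}\le\big(1+0.005(1-\xi)\big)\Psi(\xi),\qquad \Psi(\xi)\triangleq\frac{(\xi^2-\delta)(\xi^2+b)^2}{\xi^3(1-\delta)(1+b)^2}. \tag{18}
$$
The quantity $\Psi$ increases with $b$ and decreases with $\delta$, so it suffices to bound it for the three pairs $(b,\delta)$ listed below. Expansion gives
$$
1-\Psi(\xi)=\frac{(1-\xi)P(\xi)}{\xi(1-\delta)(1+b)^2},
$$
$$
P(\xi)\triangleq\delta b^2(\xi^{-2}+\xi^{-1}+1)+2b\delta+(2b+1-\delta)\xi+\xi^2+\xi^3-b^2 .
$$
The function $P$ is convex, and hence $P\ge P(\xi_0)-|P'(\xi_0)|$ on $(0,1]$ for any $\xi_0\in(0,1]$. To three decimals, we have the following values.

| Case | $b$ | $\delta$ | $\xi_0$ | $P(\xi_0)$ | $P'(\xi_0)$ |
|---|---|---|---|---|---|
| (i) | 0.5 | 0.0096 | 0.130 | 0.200 | −0.026 |
| (ii) | 1.3 | 0.0213 | 0.266 | 0.087 | −0.011 |
| (iii) | 1.6 | 0.0296 | 0.325 | 0.056 | 0.005 |

In each case $P\ge0.04$, so that $\Psi\le1-0.005(1-\xi)$. Now (18) gives $G(v)\le G(1/a)$. ∎

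We now define the constants in (1). For $a\in(0,1)$, let $\Lambda\triangleq\operatorname{artanh}a$ and $\Delta\triangleq a/(1-a^2)$, and choose
$$
k=1:\quad \mu=\frac{1-a^2}{a^2},\ \ \nu=0;\qquad\qquad k=2:\quad \mu=\frac2{a(\Delta-\Lambda)},\ \ \nu=\mu a\Delta-\frac1{a^2}. \tag{19}
$$
Let
$$
q_a(\omega)\triangleq1+\nu\omega^2-\frac{\mu\,\omega^{2k}}{1-\omega^2}\quad(0\le\omega\le a),\qquad q_a(\omega)\triangleq0\quad(\omega>a).
$$
This function is continuous, and it is positive on $[0,a)$. For $k=2$, (19) implies
$$
\int_0^\infty(1-q_a)\,\omega^{-2}d\omega=\frac1a+\mu\Lambda-(\mu+\nu)a=0. \tag{20}
$$
Define $C_k(a)\triangleq\int_0^\infty(1-q_a)^2\omega^{-2k}d\omega$ and $Y_k(a)\triangleq\frac2\pi\int_0^aq_a(1-\omega^2)^{-1}d\omega$. Explicitly,
$$
C_1=\frac1a+\frac{\mu^2}2(\Delta-\Lambda),\qquad Y_1=\frac{(1+a^2)\Lambda-a}{\pi a^2},
$$
$$
C_2=\frac1{3a^3}+(\mu+\nu)\Big(\frac1a-\mu(\Lambda-a)\Big),\qquad Y_2=\frac2\pi\Big(\Lambda+(\mu+\nu)(\Lambda-a)-\frac1a\Big).
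$$
Finally, let
$$
\tau_k(a)\triangleq2\operatorname{arccot}Y_k(a),\qquad c_k\triangleq\inf_{0<a<1}\frac{C_k(a)}{2\pi\,\tau_k(a)^{2k-1}}. \tag{21}
$$
Both constants are positive, since $C_k\ge1/3$ and $\tau_k<\pi$. Numerical minimization gives $c_1\approx0.0989$ at $a\approx0.88$ and $c_2\approx0.0893$ at $a\approx0.803$. The proofs do not depend on this minimization. They use only the value at $a=0.8$, namely
$$
2\pi c_2\le C_2(0.8)/\tau_2(0.8)^3=0.5613\ldots<0.562. \tag{22}
$$

**Theorem 1.** Every sensitivity function that tolerates the delay $\tau$ satisfies (1). Moreover, there is an absolute constant $M$ such that, for every $\sigma\ge0$,
$$
\Big\|\frac{S}{s(s+\sigma)}\Big\|_{\mathcal H_2}^2\ge(c_2-M\sigma\tau)\,\tau^3. \tag{23}
$$

*Proof.* We may assume $S(0)=0$, since the norms are otherwise infinite. By Remark 1, we may also assume the scaling of Lemma 1, so that $0<\tau<\pi$.

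We start with $k=1$. The function $Y_1$ is continuous and tends to $0$ and $\infty$ at the two ends of $(0,1)$. Hence, $\tau_1(a)=\tau$ for some $a$. Use (W1) with $\mu$ from (19). Then $Q(v,v^2-1)=q_a(1/v)$, and (12) gives $D=C_1(a)+\pi\mu Y_1(a)$. By (7), Lemma 2, and Remark 2,
$$
2\pi\|S/s\|_{\mathcal H_2}^2\ge C_1(a)\ge2\pi c_1\tau .
$$

It remains to prove (23) for $\sigma>0$, since the case $\sigma=0$ follows by monotone convergence. Taking $M\ge4$ makes (23) trivial for $\sigma\tau>0.024$, so we assume $\sigma\tau\le0.024$. Let $\mathcal N$ be the left side of (23) and use (W2). Applying Poisson's formula at $s=\sigma$ to $S$ and to $(S/s)^2$, and using $|S|^2=2(\operatorname{Re}S)^2-\operatorname{Re}S^2$, we obtain
$$
\int_0^\infty(wp^2+2w_0p)\,dv=2\pi\mathcal N-\frac{\pi S(\sigma)^2}{\sigma^3}+\frac{2\pi\nu S(\sigma)}\sigma\le2\pi\mathcal N+\pi\nu^2\sigma. \tag{24}
$$

Suppose first that $\tau\le0.8$, and take $\nu=0$. Then $f\ge0$, and $f(v,v^2-1)=w$ for $v\le1$. Hence, $D\ge1/(3+3\sigma^2)$. Letting $\mu\to0$ in (14) gives
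$$
\frac{2\pi\mathcal N}{\tau^3}\ge\frac1{3\tau^3+3\tau(\sigma\tau)^2}>0.65>2\pi c_2 .
$$

Suppose next that $0.8\le\tau<\pi$, so that $\sigma\le0.03$. Let $(a,b)$ be any pair covered by Lemma 3, and let $f_0$ and $D_0$ denote $f$ and $D$ at $\sigma=0$. Then
$$
f_0(v,v^2-1)=\begin{cases}v^2+2\nu,& v\le1/a,\\[2pt] \dfrac{2\mu}{v^2-1}-\dfrac1{v^2}\Big(\dfrac\mu{v^2-1}-\nu\Big)^2,& v>1/a,\end{cases}
$$
and integration gives
$$
D_0=\frac1{3a^3}+\frac{2\nu}a+2\mu(1+\mu+\nu)\Lambda-(\mu+\nu)^2a-\frac{\mu^2}2(\Delta+\Lambda).
$$
By (12), $f\ge f_0/(1+\sigma^2v^2)$. Also, $v^2|f_0(v,v^2-1)|$ is bounded uniformly over the parameters of Lemma 3. It follows that $D\ge D_0-O(\sigma)$ uniformly. Combining this with (14) and (24) yields
$$
2\pi\mathcal N\ge H(\tau)-M_0\sigma,\qquad H(\tau)\triangleq D_0-\pi\mu\cot\frac\tau2, \tag{25}
$$
for an absolute constant $M_0$. Since $\sigma\le0.8^{-4}\sigma\tau^4$, it now suffices to find, for each $\tau$, a pair covered by Lemma 3 with $H(\tau)\ge2\pi c_2\tau^3$.

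Consider $\tau\in[1.67,1.91]$. To four decimals,
$$
\tau_2(0.85)=1.6691,\qquad\tau_2(0.8)=1.8149,\qquad\tau_2(0.76)=1.9163 .
$$
Thus, $\tau=\tau_2(a)$ for some $a\in[0.8,0.85]$ if $\tau\le\tau_2(0.8)$, and for some $a\in[0.76,0.8]$ otherwise. In both cases $a\tau>4/3$. The multipliers (19) have the form (16) with
$$
\frac1{1+b}=\frac{\Delta-\Lambda}{2a^2\Delta}=\sum_{l\ge1}\frac{a^{2l-2}}{4l^2-1}.
$$
This $b$ exceeds $1$, decreases with $a$, and equals $1.588\ldots$ at $a=0.76$. Case (iii) therefore applies. At $\sigma=0$, we have $Q(v,v^2-1)=q_a(1/v)$, so (12) and (20) give $D_0=C_2(a)+\pi\mu Y_2(a)$. Consequently, $H(\tau)=C_2(a)\ge2\pi c_2\tau^3$.

For the remaining values of $\tau$, use the pairs in Table I. For a fixed pair, $H(\tau)-0.562\,\tau^3$ is concave on $(0,\pi]$. It is positive at both ends of each listed interval, and hence throughout that interval. With (22), this proves (23). ∎

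**Table I.** Multipliers away from the optimum (rounded values).

| Interval of $\tau$ | $a$ | $b$ | Case | $D_0$ | $\pi\mu$ | $H/\tau^3$, left end | $H/\tau^3$, right end |
|---|---|---|---|---|---|---|---|
| $[0.8,1.3]$ | 0.95 | 0.5 | (i) | 1.9977 | 0.5641 | 1.296 | 0.572 |
| $[1.3,1.67]$ | 0.87 | 1.3 | (ii) | 5.4143 | 3.0661 | 0.629 | 0.566 |
| $[1.91,2.2]$ | 0.75 | 1.6 | (iii) | 11.9536 | 11.2942 | 0.569 | 0.583 |
| $[2.2,\pi]$ | 0.65 | 1.6 | (iii) | 21.0445 | 26.4254 | 0.713 | 0.679 |

To show that the constants cannot be improved, we use the functions
$$
S_{k,a}(s)\triangleq\frac12-\frac s\pi\int_0^a\frac{q_a(\omega)}{s^2+\omega^2}\,d\omega. \tag{26}
$$
With $\mu$ and $\nu$ from (19), partial fractions and (20) give
$$
S_{1,a}(s)=\frac12-\frac1\pi\Big[\Big(1+\frac{\mu s^2}{1+s^2}\Big)\arctan\frac as-\frac{\mu\Lambda s}{1+s^2}\Big], \tag{27}
$$
$$
S_{2,a}(s)=\frac12-\frac1\pi\Big[\Big(1-\nu s^2-\frac{\mu s^4}{1+s^2}\Big)\arctan\frac as+\frac sa+\frac{\mu\Lambda s^3}{1+s^2}\Big]. \tag{28}
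$$

**Theorem 2.** Let $k\in\{1,2\}$, $\tau>0$, $\bar g\ge1$, and $\varepsilon>0$. There is a rational sensitivity function that tolerates the delay $\tau$, tolerates the gain $\bar g$, and satisfies
$$
\|S/s^k\|_{\mathcal H_2}^2<(c_k+\varepsilon)\,\tau^{2k-1}. \tag{29}
$$
Its loop transfer function can be given arbitrarily large relative degree.

*Proof.* By Remark 1, one value of $\tau$ suffices. Choose $a$ and $\tau<\tau_k(a)$ with $C_k(a)<2\pi(c_k+\varepsilon)\tau^{2k-1}$.

By (26)–(28), $S_{k,a}$ is analytic in the open right half-plane and continuous on its closure. It tends to $1/2$ at infinity and is analytic at the origin, with a zero of order at least $k$ there. Moreover,
$$
2\operatorname{Re}S_{k,a}(j\omega)=1-q_a(\omega),\qquad 2\operatorname{Im}S_{k,a}(j)=Y_k(a).
$$
Thus, $S_{k,a}$ satisfies (29) by (7).

Its imaginary part is positive for all $\omega>0$. For $\omega\ge a$, this follows from (26). For $0<\omega<a$, we have $\arctan(a/j\omega)=\pi/2-j\operatorname{artanh}(\omega/a)$, which settles $k=1$. For $k=2$, the inequalities $\operatorname{artanh}(\omega/a)\ge\omega/a$, $\nu>0$, and $\Lambda>a$ give
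$$
\pi\operatorname{Im}S_{2,a}(j\omega)\ge\frac{\omega^3}a\Big(\nu+\mu\,\frac{a\Lambda-\omega^2}{1-\omega^2}\Big)>0 .
$$

Next, we confine the crossovers to a neighborhood of $\omega=1$. Let $S_0\triangleq5s^2/(5s^2+4s+3)$. Its imaginary part is positive for $\omega>0$, and its real part is below $1/2$ on $[0,1)$ and above $1/2$ on $(1,\infty]$. For $\vartheta\in(0,1)$ and $R>0$, put
$$
\tilde S\triangleq(1-\vartheta)S_{k,a}+\vartheta S_0+\frac{1-\vartheta}2\cdot\frac{s^2}{(s+1)(s+R)},
$$
so that $\tilde S(\infty)=1$. The real part of the sum of the first two terms is again below $1/2$ on $[0,1)$ and above $1/2$ on $(1,\infty]$. The last fraction has positive imaginary part for $\omega>0$ and real part at least $-1/R$. As $R\to\infty$, it tends to zero locally uniformly, and its quotient by $s^k$ tends to zero in $\mathcal H_2$.

Hence, all crossovers of $\tilde S$ tend to $1$ as $R\to\infty$. Since $Y_k(a)<\cot(\tau/2)$, choosing $\vartheta$ small and then $R$ large makes $\tilde S$ satisfy (5), the hypothesis of (F3), and (29). In particular, the two families of functions in Definition 1 are bounded away from zero on the imaginary axis.

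The function $(1+1/s)^k\tilde S$ is analytic in the open right half-plane and continuous on its closure, including infinity. It is therefore a uniform limit of real polynomials in $1/(s+1)$ with constant term $1$. Multiplying these polynomials by $s^k/(s+1)^k$ gives rational sensitivity functions $S$ such that $S\to\tilde S$ uniformly and $S/s^k\to\tilde S/s^k$ in $\mathcal H_2$. By (F1), a close enough approximant has the required properties.

Finally, replace $1-S$ by $(1-S)(1+ls/R')/(1+s/R')^l$ with an integer $l\ge2$. This raises the relative degree by $l-1$. The resulting change in $(1+1/s)^kS$ tends to zero uniformly as $R'\to\infty$, so the other properties persist. ∎

**Remark 3.** Consider a scalar rational plant with no poles or finite zeros in the closed right half-plane. Dividing the loop of Theorem 2 by the plant gives a proper, internally stabilizing controller. For every such plant and every $\tau$, the infimal integral squared errors under unity feedback with a strictly proper loop are thus exactly $c_1\tau$ for a unit step and $c_2\tau^3$ for a unit ramp.

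**Remark 4.** The limiting loops (27) and (28) have $|L(j\omega)|=1$ for all $\omega\ge a$, and only their approximants have the stated delay margin. As in [5], the gain and delay margins are tested separately. The approximants may be sensitive to a simultaneous change of gain and delay, and they pass high-frequency noise. The lower bounds remain valid when further specifications are added, but they need not remain sharp.

We now return to (2). Let $B_{\rm i}\triangleq(B^{\rm T}B)^{-1}B^{\rm T}$, let $\eta_i^{\rm T}$ be its $i$th row, and let $\sigma_i\triangleq\|A^{\rm T}\eta_i\|_2/\|\eta_i\|_2$. For a single input, $1/\|\eta_1\|_2=\|B\|_2$. We also consider the law
$$
u_{\rm f}+u_{\rm a}=-\mathcal F(\tau s)\Big[B_{\rm i}(sI-A_{\rm n})e-(u_{\rm f}+u_{\rm a})\Big], \tag{30}
$$
where $\mathcal F$ is a stable, strictly proper, real rational $m\times m$ filter. This is the internal model form [17] for the stable plant $P_{\rm n}(s)\triangleq(sI-A_{\rm n})^{-1}B$, and it is therefore admissible. The choice $\mathcal F(\tau s)=\frac\alpha{s+\alpha}I$ recovers the standard fixed-gain law.

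**Theorem 3.** Consider the system (2).

(i) For every $\tau>0$, every admissible law for which $\mathbf S_{ii}$ tolerates the delay $\tau$ satisfies
$$
J_i\ge\frac{(c_2-M\sigma_i\tau)\,\tau^3}{\|\eta_i\|_2^2}.
$$

(ii) For every $\bar g\ge1$ and $\varepsilon>0$, there is a filter $\mathcal F$ with the following property. For all sufficiently small $\tau$ and all $i$, the law (30) makes $\mathbf S_{ii}$ tolerate the delay $\tau$ and the gain $\bar g$, and
$$
J_i\le\frac{(c_2+\varepsilon)\,\tau^3}{\|\eta_i\|_2^2}.
$$

Consequently, if $J_i^\star(\tau,\bar g)$ is the infimum of $J_i$ over admissible laws with these margins at each input, then
$$
\lim_{\tau\to0}\frac{J_i^\star(\tau,\bar g)}{\tau^3}=\frac{c_2}{\|\eta_i\|_2^2}\qquad\text{for every }\bar g\ge1. \tag{31}
$$

*Proof.* For a unit constant disturbance in channel $i$, (4) gives $\eta_i^{\rm T}(sI-A)e(s)=\mathbf S_{ii}(s)/s$. Since $A$ and $\eta_i$ are real,
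$$
\|(j\omega I-A)^{\rm T}\eta_i\|_2^2=\|\eta_i\|_2^2(\omega^2+\sigma_i^2).
$$
If $J_i$ is finite, the Cauchy–Schwarz inequality and Parseval's identity give
$$
\|\eta_i\|_2^2\,J_i\ge\Big\|\frac{\mathbf S_{ii}}{s(s+\sigma_i)}\Big\|_{\mathcal H_2}^2 .
$$
Part (i) follows from (23).

For (ii), take $S$ from Theorem 2 with $k=2$ and delay $1$. Let $E$ be obtained from $(B^{\rm T}B)^{-1}$ by dividing its $i$th column by $\|\eta_i\|_2^2=[(B^{\rm T}B)^{-1}]_{ii}$. Then $E$ has unit diagonal, and the $i$th column of $BE$ has norm $1/\|\eta_i\|_2$. Define
$$
\Sigma(s)\triangleq S(s)\Big[I+\frac R{s+R}(E-I)\Big],\qquad\mathcal F\triangleq I-\Sigma .
$$
Every diagonal entry of $\Sigma$ equals $S$. By dominated convergence, we can fix $R$ so large that each column $\Sigma_i$ satisfies
$$
\|B\Sigma_i/s^2\|_{\mathcal H_2}^2<(c_2+\varepsilon)/\|\eta_i\|_2^2 .
$$

Under (30), we have $e=P_{\rm n}(s)\Sigma(\tau s)d$ and $\mathbf S(s)=(I-K_1P_{\rm n}(s))\Sigma(\tau s)$. Both $sP_{\rm n}(s)$ and $\Sigma(s)/s$ are bounded on the closed right half-plane. Hence, $\mathbf S_{ii}(s/\tau)-S(s)=O(\tau)$ uniformly, and (F1) gives the margins for small $\tau$. Since $sP_{\rm n}(s)\to B$ at infinity, dominated convergence also gives
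$$
\frac{J_i}{\tau^3}=\frac1{2\pi}\int_{\mathbb R}\Big\|\frac{j\omega}\tau P_{\rm n}\Big(\frac{j\omega}\tau\Big)\Sigma_i(j\omega)\Big\|_2^2\frac{d\omega}{\omega^4}\ \longrightarrow\ \|B\Sigma_i/s^2\|_{\mathcal H_2}^2
$$
as $\tau\to0$. This proves (ii), and (31) follows from the two parts. ∎

## IV. Illustrative Numerical Examples

The first example is the double integrator of [5], with $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$ and $B=\begin{bmatrix}0\\1\end{bmatrix}$. Here $\|\eta_1\|_2=1$ and $\sigma_1=0$. For a constant disturbance $d$, Theorem 3 therefore gives
$$
\int_0^\infty\|e(t)\|_2^2\,dt\ge c_2d^2\tau^3
$$
for every $\tau$, with no correction term. In [5], $d=10$ and the filtered law with $\alpha=10$ has delay margin $0.0814$. No admissible law with this margin has a cost below about $4.8\times10^{-3}$.

The second example compares architectures through the scale-free ratio $J_1/\tau^3$ on the integrator $\dot x=u+d$. We use the parameter names of [5], set the leakage to zero, and neglect the nominal feedback and the term with the small learning gain $\beta_1$. The filtered law then has the loop transfer function
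$$
L(s)=\frac{\alpha(s+\gamma)(s+\epsilon_2)}{s^2(s+\epsilon_2+\alpha\epsilon_1)},\qquad\gamma\triangleq\frac{\alpha\beta_2}{\beta_3}, \tag{32}
$$
and $\epsilon_1=0$ gives the standard law. For $\alpha=10$, $\gamma=30$, and $\epsilon_2=10$, the delay margins of (32) with $\epsilon_1=0$ and $\epsilon_1=3$ are $0.0298$ and $0.0845$. These are close to the values $0.0294$ and $0.0814$ reported in [5] for the full loop.

For retuning, consider the PID loop $L=k_{\rm d}+(k_{\rm p}s+k_{\rm i})/s^2$ with $0\le k_{\rm d}<1$, understood as a limit of loops with fast roll-off. It has crossover $1$ and delay margin $\tau$ when $k_{\rm p}=\sin\tau>0$ and $k_{\rm i}=k_{\rm d}+\cos\tau>0$. Its cost is $1/(2k_{\rm p}k_{\rm i})$. The standard law corresponds to $k_{\rm d}=0$. The limit of (32) as $\alpha\to\infty$ with $\gamma=\epsilon_2$ fixed corresponds to $k_{\rm d}=1/\epsilon_1=(1-\cos\tau)/2$.

**Table II.** Quadratic cost at equal delay margin.

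| Design | $J_1/\tau^3$ | Ratio to $c_2$ |
|---|---|---|
| Standard law, gains of [5] | 6.32 | 71 |
| Filtered law, gains of [5] | 1.35 | 15 |
| Standard law, retuned ($\tau=1.23$) | 0.853 | 9.5 |
| Filtered law, retuned ($\tau=1.85$) | 0.227 | 2.5 |
| PID with $k_{\rm d}\to1$ ($\tau=1.85$) | 0.113 | 1.27 |
| Approximants of (28) with $a\approx0.803$, in the limit | 0.0893 | 1 |

Table II supports the use of a filter, which lowers the retuned cost by a factor of almost four. It also shows how little remains to be gained from higher order. Since $1.27^{1/3}<1.09$, no admissible law on the integrator can improve the delay margin of the listed PID design by 9% at equal cost.

## V. Conclusion

This paper determined the least delay-free integral squared error of a scalar linear loop with a prescribed delay margin, for both steps and ramps, together with the limiting optimal loops. The proof merges an arbitrary number of gain crossovers into one, so that a single dual bound applies to controllers of every order. For linear symbiotic control with constant matched disturbances, this gives a lower bound for every delay margin and the exact cubic tradeoff in the high-gain limit. A separately tested gain margin does not change the constants. The results concern time-invariant linear laws and margins taken one input at a time. Sharp constants for simultaneous gain and delay variations, and for a delay common to several inputs, are not addressed here.

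## References

[1] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[2] L. Qiu and E. J. Davison, "Performance limitations of non-minimum phase systems in the servomechanism problem," *Automatica*, vol. 29, 1993.

[3] J. Chen, L. Qiu, and O. Toker, "Limitations on maximal tracking accuracy," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[4] T. Yucelen, S. B. Sarsilmaz, and E. Yildirim, "Symbiotic control of uncertain dynamical systems: Harnessing synergy between fixed-gain control and adaptive learning architectures," arXiv:2403.19139, 2024.

[5] E. Yildirim, T. Yucelen, and J. T. Hrynuk, "Regulating stability margins in symbiotic control: A low-pass filter approach," arXiv:2411.09881, 2024.

[6] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, 2007.

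[7] T. Qi, J. Zhu, and J. Chen, "Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers?" *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] A. Ringh, J. Karlsson, and A. Lindquist, "An analytic interpolation approach to stability margins with emphasis on time delay," arXiv:1912.08734, 2019.

[9] J. Chen, D. Ma, Y. Xu, and J. Chen, "Delay robustness of PID control of second-order systems: Pseudoconcavity, exact delay margin, and performance tradeoff," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2021.3059155.

[10] D. Torres-García and W. Michiels, "A numerical approach to the co-design of PID controllers and low-pass filters for time-delay systems," arXiv:2604.16124, 2026.

[11] A. N. Gündeş and H. Özbay, "Controller redesign for delay margin improvement," *Automatica*, vol. 113, 108790, 2020.

[12] C. Cao and N. Hovakimyan, "Stability margins of $\mathcal L_1$ adaptive controller: Part II," arXiv:math/0608394, 2006.

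[13] V. Cichella and L. Marconi, "Robust decoupled input filtering for internal model principle-based output regulation of polynomial exogenous signals," arXiv:2611.14715, 2026.

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[15] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.

[16] G. Boole, "On the comparison of transcendents, with certain applications to the theory of definite integrals," *Phil. Trans. R. Soc. London*, vol. 147, 1857.

[17] M. Morari and E. Zafiriou, *Robust Process Control*. Prentice Hall, 1989.
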